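# When does communication beat silence? Entropy for incrementally stable systems under disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of an incrementally stable system under bounded disturbances can be estimated to a fixed worst-case accuracy without any communication. We determine the critical data rate above which this accuracy can be improved. For $C^2$ systems on a compact forward invariant set, with disturbances that range over full-dimensional ellipsoids, the critical rate equals a fixed-scale entropy of a deterministic flow on the boundary of the attractor. It is zero in dimension at most three. In every higher dimension it is positive for some contracting systems. We also bound the improvement available at low rates. For generic linear systems of this class, with periodic transmissions and the infinity norm, we find that improvement up to constant factors.

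## I. Introduction

Data-rate theorems for state estimation usually measure instability. For a linear plant, bounded error requires a rate set by the unstable eigenvalues [2], [3]. For nonlinear plants, topological entropy and its variants govern arbitrarily small or exponentially decaying errors [4]–[6]. Under persistent disturbances, arbitrarily small errors may require infinite rate [7], [8], so one fixes the accuracy instead.

Chong [1] studies disturbed systems that are incrementally practically stable: any two trajectories approach each other up to a margin $\varepsilon$, whatever their disturbances. For exponential convergence, the quantized estimator of [1] has an asymptotic error bound larger than $4\varepsilon$. Its data rate, and the relation of that rate to entropy, are left open. Under the same hypothesis, however, a decoder that ignores the channel and runs one undisturbed trajectory has asymptotic error at most $\varepsilon$. This raises a question: *what data rate is needed to do strictly better than silence?*

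The closest result we know is due to Sibai and Mitra [7]. For systems with inputs, they define an entropy at fixed accuracy, prove that it is a lower bound on the data rate, and bound it from above. Their results do not determine the rate, or decide whether a slow channel is of any use.

We answer the question for incrementally stable $C^2$ systems on a compact forward invariant set, with full-dimensional ellipsoidal disturbances.

- In every norm, the critical rate equals the entropy of a flow on the boundary of the attractor, measured at the scale of the best silent error (Theorem 1).
- The critical rate is zero in dimension $n\le3$ (Theorem 2). For every $n\ge4$ it can be positive, in the Euclidean and in the infinity norm (Theorem 3). Channels below that rate then give no worst-case improvement at all.
- Under incremental exponential stability, the improvement at a low rate $R$ is at most exponentially small in $1/R$ (Theorem 4). We find its order for generic linear systems in the infinity norm (Theorem 5).

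We also show that entropy and minimal data rate can differ at accuracies just below the silent one, by a factor approaching $\log_2(n+1)$ (Corollary 1).

Several ideas come from other work. Boundaries of invariant sets under bounded noise are described by deterministic dynamics in [9], [10]. Our regularity argument adapts the interior sphere property of reachable sets [11] and the idea of Mather's graph theorem [12]. The dimension threshold rests on Young's theorem on surface flows [13]. The low-rate bounds use illumination numbers [14] and their fractional version [15].

Sections II and III give the preliminaries and the problem. Section IV defines the entropy, and Section V constructs the boundary flow. Section VI determines the critical rate, Section VII treats low rates, and Section VIII concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notation

- Errors are measured in a norm $|\cdot|$ on $\mathbb R^n$, which is arbitrary unless specified. The Euclidean and infinity norms are $|\cdot|_2$ and $|\cdot|_\infty$.
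- $\mathbb B$ is the closed Euclidean unit ball, $e_1,\dots,e_n$ is the standard basis, and $\hat q=q/|q|_2$.
- The letters $c,C$ denote positive constants that may change between lines. We write $u\asymp v$ if $cv\le u\le Cv$. Logarithms are natural.
- $\mathcal{KL}$ is the usual class of continuous comparison functions.
- $\mathcal R_t(z)$ is the set of states reachable from $z$ at time $t$.

### B. Three classical results

**Maximum principle** [16, Ch. 4]. Consider $\dot x=f(x,d)$, with $f$ and $f_x$ continuous and $d$ taking values in a compact set $D$. If $x(T)\in\partial\mathcal R_T(x(0))$, then there is a nonzero solution of $\dot p=-f_x(x,d)^\top p$ such that $d(t)$ maximizes $\langle p(t),f(x(t),\cdot)\rangle$ over $D$ for almost every $t\in[0,T]$.

**Whitney extension** [17, Ch. VI]. Let $\Lambda\subset\mathbb R^n$ be compact. Suppose that vectors $p_z$, $z\in\Lambda$, satisfy
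$$|p_z-p_{z'}|_2\le C|z-z'|_2,\qquad |\langle p_z,z'-z\rangle|\le C|z-z'|_2^2. \tag{1}$$
Then some $u:\mathbb R^n\to\mathbb R$ with Lipschitz gradient has $u(z)=0$ and $\nabla u(z)=p_z$ on $\Lambda$.

**Young's theorem** [13]. Every continuous flow on a compact surface has zero topological entropy.

## III. Problem formulation

Consider
$$\dot x=f(x,d)=g(x)+G(x)d,\qquad x(0)\in K, \tag{2}$$
where $g$ and $G$ are $C^2$ on $\mathbb R^n$. The disturbance is any measurable function with values in a compact convex set $D$. The set $K$ is nonempty, compact and forward invariant under all disturbances.

Solutions are written $x(t,x_0,d)$. Trajectories in $K$ have a common Lipschitz constant $L$. Since (2) is affine in $d$, they form a compact family under locally uniform convergence.

**Assumption 1** (incremental stability). There is $\beta\in\mathcal{KL}$ such that
$$|x(t,x_1,d)-x(t,x_2,d)|\le\beta(|x_1-x_2|,t)$$
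for all $x_1,x_2\in K$, all $d$ and all $t\ge0$. We put $b(t)=\beta(\operatorname{diam}K,t)$.

**Assumption 2** (ellipsoidal disturbance). $D=\mathbb B\subset\mathbb R^n$, and $G(x)$ is invertible for every $x$.

The *attractor* $\mathcal A$ is the union of all trajectories $\mathbb R\to K$. It is nonempty, compact and forward invariant. Let $r$ be the least radius of a closed ball containing $\mathcal A$, and let $x_c$ be the centre of one such ball. We suppose that $r>0$, which is automatic under Assumption 2.

The $(\beta,K,\varepsilon)$-incremental practical stability of [1] implies $\operatorname{diam}\mathcal A\le\varepsilon$. In the infinity norm this gives $r\le\varepsilon/2$.

**Definition 1.** An *$(N,T)$-estimator* sends one of $N$ symbols at each time $kT$, $k\ge0$. The symbol may depend on $x_0$ and on the disturbance before time $kT$. The estimate $\nu(t)$ may depend on $t$ and on all symbols sent up to time $t$. The *rate* is $T^{-1}\log N$, and the *accuracy* is
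$$\limsup_{t\to\infty}\ \sup_{x_0\in K,\,d}|x(t,x_0,d)-\nu(t)|.$$

Let $E(R)$ be the infimum of the accuracies at rate at most $R$. Let $R_{\min}(\varepsilon)$ be the infimum of the rates that give accuracy strictly less than $\varepsilon$.

**Proposition 1.** Under Assumption 1, the Hausdorff distance between $\mathcal R_t(x_0)$ and $\mathcal A$ is at most $b(t)$ for every $x_0\in K$. Moreover, $E(0)=r$.

Thus $r$ is the best accuracy under silence. We study the *gain* $\Gamma$ and the *critical rate* $R_c$, defined by
$$\Gamma(R)=r-E(R),\qquad R_c=R_{\min}(r)=\inf\{R:\Gamma(R)>0\}.$$

All our estimators use only the current sample of the state, and come from the following lemma.

**Lemma 1.** Let Assumption 1 hold. Suppose that functions $\nu_1,\dots,\nu_N:[0,T]\to\mathbb R^n$ and a map $j:\mathcal A\to\{1,\dots,N\}$ satisfy
$$|x(t,z,d)-\nu_{j(z)}(t)|\le\varepsilon$$
for all $z\in\mathcal A$, all $d$ and all $t\in[0,T]$. Then some $(N,T)$-estimator has accuracy at most $\varepsilon$.

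## IV. Estimation entropy

**Definition 2.** A set $S$ of functions $[0,T]\to\mathbb R^n$ is *$\varepsilon$-approximating* for a family $\mathcal Y$ of curves if every $y\in\mathcal Y$ satisfies
$$\sup_{t\in[0,T]}|y(t)-\nu(t)|<\varepsilon$$
for some $\nu\in S$. Let $s(T,\varepsilon)$ be the least size of such a set for the trajectories in $\mathcal A$. Define
$$h(\varepsilon)=\lim_{T\to\infty}\frac1T\log s(T,\varepsilon).$$

The number $s(T,\varepsilon)$ is finite by the Arzelà–Ascoli theorem. It is nondecreasing and submultiplicative in $T$, so the limit exists. This is the entropy of [7], adapted to our disturbances and written with a strict inequality. Strictness matters at $\varepsilon=r$.

**Remark 1.** The $\varepsilon$-practical entropy of [1] counts initial states. It vanishes for a $(\beta,K,\varepsilon)$-incrementally practically stable system, because one initial state suffices. If Assumption 1 holds and $\varepsilon<\operatorname{diam}\mathcal A$, no set of initial states suffices on long horizons. Indeed, two disturbances can drive all of $K$ close to two points of $\mathcal A$ at maximal distance. This is why we count functions.

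The following counting bound is standard; compare [7].

**Proposition 2.** For every $\varepsilon>0$, $R_{\min}(\varepsilon)\ge h(\varepsilon)$.

## V. The boundary flow

A *boundary trajectory* is a trajectory contained in $\partial\mathcal A$. It is *complete* if it is defined on $\mathbb R$. Let $\Lambda$ be the union of the complete boundary trajectories. We do not assume that $\partial\mathcal A$ is smooth.

**Lemma 2.** Let Assumption 2 hold.

1. If a trajectory in $\mathcal A$ is on $\partial\mathcal A$ at some time, then it was on $\partial\mathcal A$ at all earlier times.
2. Two boundary trajectories starting at the same point agree for as long as both are defined.
3. The set $\Lambda$ is nonempty and compact. The complete boundary trajectories are the orbits of a continuous flow $\phi$ on $\Lambda$.

**Lemma 3.** Under Assumption 2, $\phi$ is the restriction of a continuous flow on a closed manifold of dimension $n-1$.

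Define $s_\Lambda(T,\varepsilon)$ and $h_\Lambda(\varepsilon)$ as in Definition 2, using only orbits of $\phi$. Then
$$h_\Lambda(\varepsilon)\le h(\varepsilon),\qquad h_\Lambda(\varepsilon)\le h_{\rm top}(\phi), \tag{3}$$
where the second inequality follows from the definition of topological entropy by spanning sets [18].

## VI. The critical rate

**Theorem 1** (data-rate theorem). Under Assumptions 1 and 2, in every norm,
$$R_c=h(r)=h_\Lambda(r)\le h_{\rm top}(\phi).$$

On $\mathcal A$, the silent estimate has error $r$ only at boundary points. By Lemma 2, each state has at most one future that stays on the boundary. The encoder describes that future, and the decoder moves its estimate slightly towards it. Every other future enters the interior, where there is room for this small move.

**Theorem 2** (zero critical rate). Let Assumptions 1 and 2 hold. In every norm, $R_c=0$ in each of the following cases:

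1. $n\le3$;
2. only finitely many points of $\mathcal A$ are at distance $r$ from $x_c$;
3. $g(x)=Ax$ with $A$ Hurwitz, and $G$ is constant.

The dimension bound is sharp.

**Theorem 3** (positive critical rate). For every $n\ge4$ there is a smooth, compactly supported vector field $V$ with $\langle V(x),x\rangle=0$ and the following properties. For all sufficiently small $\kappa>0$, the system
$$\dot x=-x+\kappa V(x)+d,\qquad |d|_2\le1, \tag{4}$$
satisfies Assumptions 1 and 2 on a Euclidean ball $K$.

1. In the Euclidean norm, one can take $\beta(s,t)=e^{-t/2}s$, and $R_c\ge\kappa\log\frac{2n}{2n-1}$.
2. After a smooth change of coordinates, the assumptions hold in the infinity norm with $\beta(s,t)=Ce^{-t/2}s$, and $R_c\ge\kappa\log2$ in that norm.

**Remark 2.** By Theorem 2(2), a positive critical rate under these assumptions requires infinitely many contact points between $\mathcal A$ and its enclosing ball. In (4), the energy-preserving nonlinearity provides them. We do not claim that positivity survives general perturbations.

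**Remark 3.** Theorem 2(1) fails without Assumption 2. Consider the planar oscillator with uncertain frequency
$$\dot x=-x+d_0(-x_2,x_1)^\top+d,\qquad |d_0|\le\omega,\quad |d|_2\le1.$$
It is contracting, and $\mathcal A=\mathbb B$. In each interval of length $\pi/\omega$, a state on the unit circle can either stay still or move to its antipode. Hence $R_c\ge h(1)\ge(\omega/\pi)\log2$ in the Euclidean norm.

## VII. State estimation at low rates

Let $N_0$ be the least number of open balls of radius $r$ that cover $\mathcal A$. By the definition of $r$, we have $N_0\ge2$.

**Theorem 4.** Under Assumption 1, in every norm and for every $R>0$,
$$\Gamma(R)\le\beta\Big(\operatorname{diam}K,\ \frac{\log N_0}{R}\Big).$$
For $\dot x=-\alpha x+d$, with $\alpha>0$ and any compact convex $D$ having more than one point, $\Gamma(R)\asymp N_0^{-\alpha/R}$.

In the second statement, if $D$ is a ball of the error norm, then $N_0$ is its illumination number. This is $2^n$ for a cube and $n+1$ for a Euclidean ball [14]. The latter case shows that the equality in Theorem 1 need not extend to smaller errors.

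**Corollary 1.** For $\dot x=-x+d$ with $|d|_2\le1$, in the Euclidean norm, $r=1$. As $\delta\downarrow0$,
$$R_{\min}(1-\delta)\sim\frac{\log(n+1)}{\log(1/\delta)},\qquad h(1-\delta)\sim\frac{\log2}{\log(1/\delta)}.$$

We now turn to linear systems $\dot x=Ax+Gd$ in the infinity norm, which is the norm used in [1]. If $A$ is Hurwitz and Assumption 2 holds, the attractor is convex and symmetric, with support function
$$H(q)=\int_0^\infty|G^\top e^{A^\top s}q|_2\,ds.$$
Hence $r=\max_jH(e_j)$.

**Theorem 5.** Use the infinity norm. Let $A$ be Hurwitz and diagonalizable over $\mathbb C$, let Assumption 2 hold, and suppose that $H(e_j)$ has a unique maximizing index $i$. Call an eigenvalue $\lambda$ *visible* if $e^{\lambda t}$ occurs with nonzero coefficient in $e^{A^\top t}e_i$. Let $-a>-a'$ be the two largest distinct real parts of visible eigenvalues, with $a'=\infty$ if there is only one. As $R\downarrow0$:

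1. If $-a$ is a visible eigenvalue, then
$$\Gamma(R)\asymp2^{-a/R}.$$
2. If the visible eigenvalues with real part $-a$ form one nonreal conjugate pair, then
$$\Gamma(R)\asymp3^{-a/R}+2^{-(2a'-a)/R}.$$

These cases cover an open dense set of pairs $(A,G)$ with $A$ Hurwitz. Indeed, generically the eigenvalues are simple and only conjugates share a real part, and a diagonal change of coordinates separates the numbers $H(e_j)$.

In case 2, three symbols per transmission attain the optimal order when $a'/a\ge(1+\log_23)/2\approx1.29$. Two symbols attain it otherwise. The exponents refer to the periodic channel of Definition 1.

## VIII. Conclusions and future work

For incrementally stable systems with full-dimensional ellipsoidal disturbances, the rate needed to beat silence is an entropy of the boundary flow. It can first be positive in dimension four. For smaller errors, entropy need not determine the data rate, even for a linear system.

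Two questions remain open here. The first is to find $R_c$ when boundary trajectories can branch, as in Remark 3. The second is to find the order of $\Gamma(R)$ for nonlinear systems with $R_c=0$.

## Appendix

### A. Proofs of Propositions 1 and 2 and Lemma 1

*Proposition 1.* For each $t$, the points $x(t,z,d)$ with $z\in\mathcal A$ and $d$ arbitrary make up exactly $\mathcal A$. Each is within $b(t)$ of $x(t,x_0,d)$. This proves the Hausdorff bound.

The constant estimate $x_c$ therefore has accuracy at most $r$. Conversely, at rate zero $\nu(t)$ does not depend on $d$, and every ball containing $\mathcal R_t(x_0)$ has radius at least $r-b(t)$. ∎

*Lemma 1.* At time $kT$, choose a point $z_k\in\mathcal A$ nearest to $x(kT)$ and send $j(z_k)$. Put $\nu(kT+t)=\nu_{j(z_k)}(t)$ for $0\le t<T$. The error is at most $\varepsilon+\beta(b(kT),0)$, which tends to $\varepsilon$. ∎

*Proposition 2.* Suppose that an $(N,T)$-estimator has error at most $\varepsilon'<\varepsilon$ from time $t_0$ on. Every trajectory in $\mathcal A$ on $[t_0,t_0+u]$ extends backwards in $\mathcal A$ to time zero. The possible estimates on that interval therefore form an $\varepsilon$-approximating set. Hence
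$$s(u,\varepsilon)\le N^{1+(t_0+u)/T},$$
and $h(\varepsilon)\le T^{-1}\log N$. ∎

### B. Proof of Lemma 2

(1) For fixed $t$ and $d$, the map $z\mapsto x(t,z,d)$ is a local diffeomorphism on $\operatorname{int}\mathcal A$, with image in $\mathcal A$. So $\operatorname{int}\mathcal A$ is forward invariant, which proves the claim. It follows that every point of $\partial\mathcal A$ is the endpoint of a boundary trajectory on $(-\infty,0]$.

(2) A boundary trajectory ends on the boundary of the set reachable from its initial point, because that set lies in $\mathcal A$. The maximum principle gives a nonzero adjoint $p$ with
$$\dot x=f(x,d),\qquad \dot p=-f_x(x,d)^\top p,\qquad d=\frac{G(x)^\top p}{|G(x)^\top p|_2}. \tag{5}$$
After substituting for $d$, this is an autonomous, locally Lipschitz system on $\{p\ne0\}$. It is invariant under positive scaling of $p$. Moreover, $p$ is a positive multiple of
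$$(GG^\top)^{-1}(\dot x-g(x)).$$
So the path $x$ on any interval determines the direction of $p$ there.

Given two boundary trajectories starting at $z$ at time zero, attach the same boundary trajectory on $[-1,0]$ to both. After scaling, their solutions of (5) agree at time $-1/2$. They therefore agree on their common interval.

(3) Shift a boundary trajectory on $(-\infty,0]$ so that it is defined on $(-\infty,k]$, and take a subsequential limit as $k\to\infty$. The limit is a complete boundary trajectory. The family of all complete boundary trajectories is compact and invariant under time shifts.

Two members that meet at time zero agree afterwards by (2), and then at all times by (5). Evaluation at time zero is thus a homeomorphism from this family onto $\Lambda$. It carries the time shift to the required flow. ∎

### C. Proof of Lemma 3

All norms and balls in this proof are Euclidean.

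*Step 1: tangent balls on both sides.* Fix $z\in\Lambda$. Let $(x,p,d)$ solve (5) along its orbit, with $x(0)=z$ and with $p_z:=p(0)$ of unit length. Let $\dot\Phi=f_x(x,d)\Phi$ with $\Phi(0)=I$. Then $\langle p(t),\Phi(t)w\rangle=\langle p_z,w\rangle$ for every $w$.

For small $w$, define
$$y(t)=x(t)+(1-|t|)\Phi(t)w,\qquad -1\le t\le1.$$
By Taylor's formula, $y$ solves $\dot y=f(y,d+v)$ with
$$v=-\operatorname{sgn}(t)\,G(x)^{-1}\Phi w+O(|w|^2).$$
Using the formula for $d$ in (5), we obtain
$$|d+v|^2=1-2\operatorname{sgn}(t)\frac{\langle p_z,w\rangle}{|G(x)^\top p|}+O(|w|^2).$$
The error terms are uniform in $z\in\Lambda$ and $|t|\le1$, and $|G(x)^\top p|\asymp1$ there. Hence a sufficiently small $\rho>0$, independent of $z$, has the following two properties.

- If $2\rho\langle p_z,w\rangle<-|w|^2$, then $d+v$ is admissible on $[-1,0]$. It steers $x(-1)$ to $z+w$, so $z+w\in\mathcal A$.
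- If $2\rho\langle p_z,w\rangle>|w|^2$, then $d+v$ is admissible on $[0,1]$. It steers $z+w$ to $x(1)\in\partial\mathcal A$, so $z+w\notin\operatorname{int}\mathcal A$.

Thus the open ball of radius $\rho$ about $z-\rho p_z$ lies in $\operatorname{int}\mathcal A$. The open ball of radius $\rho$ about $z+\rho p_z$ misses $\operatorname{int}\mathcal A$.

*Step 2: a hypersurface through $\Lambda$.* For $z,z'\in\Lambda$, the inner ball of each point is disjoint from the outer ball of the other. Therefore
$$|\pm(z'-z)+\rho(p_z+p_{z'})|\ge2\rho.$$
Squaring gives
$$\rho^2|p_z-p_{z'}|^2+2\rho\,|\langle p_z+p_{z'},z'-z\rangle|\le|z'-z|^2,$$
which implies (1). Let $u$ be the Whitney extension. Then $M=\{u=0,\ \nabla u\ne0\}$ is a $C^1$ hypersurface containing $\Lambda$.

*Step 3: extension of the flow.* By (1) and (5), the velocity field of $\phi$ is Lipschitz on $\Lambda$. It is orthogonal to $\nabla u$, since $u$ vanishes along orbits.

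Extend this field to a Lipschitz field on $\mathbb R^n$ and project it onto $(\nabla u)^\perp$. Then multiply it by a smooth cutoff that equals one on $\Lambda$ and has compact support in $\{\nabla u\ne0\}$. The resulting field is Lipschitz. Its flow preserves $M$, extends $\phi$, and fixes every point outside a compact subset of $M$.

Choose a compact $(n-1)$-dimensional submanifold of $M$, possibly with boundary, that contains this subset in its interior. Double it along its boundary, and let the flow fix the second copy. ∎

### D. Proof of Theorem 1

By Proposition 2 and (3), it suffices to prove $R_c\le h_\Lambda(r)$.

*Step 1: long boundary trajectories.* Fix $\tau>0$. Let $S$ be an $r$-approximating set of size $m=s_\Lambda(\tau,r)$ for the orbits of $\phi$ on $[0,\tau]$.

There is $t_1\ge\tau$ such that $S$ is $r$-approximating for the restrictions to $[0,\tau]$ of all boundary trajectories on $[0,t_1]$. Otherwise, take counterexamples with $t_1\to\infty$, extend them backwards along the boundary, and pass to a limit. The limit is a complete boundary trajectory at uniform distance at least $r$ on $[0,\tau]$ from every member of $S$. This contradicts the choice of $S$.

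*Step 2: all boundary trajectories.* Let $T=k\tau$. Let $\mathcal Y$ consist of the curves $t\mapsto\gamma(\min\{t,u\})$ on $[0,T]$, where $0\le u\le T$ and $\gamma$ is a boundary trajectory on $[0,u]$. This family is compact.

For such a curve, let $l$ be the number of integers $j\ge0$ with $j\tau+t_1\le u$. Then $l\le k$ and $u<l\tau+t_1$. On $[0,l\tau)$, Step 1 provides an approximation from a list of $m^l$ functions.

The remaining part is an $L$-Lipschitz curve in $K$ that is constant after time $l\tau+t_1$. By the Arzelà–Ascoli theorem, such curves have an $r$-approximating set whose size is bounded by some $m'$ independent of $k$ and $l$. Hence $\mathcal Y$ has an $r$-approximating set $\{y_1,\dots,y_N\}$ with
$$N\le(k+1)m^km'. \tag{6}$$

We may take the $y_j$ continuous. Indeed, compactness of $\mathcal Y$ gives a uniform margin in the strict inequality. Replacing each $y_j$ by its piecewise linear interpolant on a fine grid increases the error by at most $L$ times the mesh.

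*Step 3: the encoder.* For $z\in\mathcal A$, put
$$F_j(z)=\max_{d,\ t\in[0,T]}\min\big\{|x(t,z,d)-x_c|,\ |x(t,z,d)-y_j(t)|\big\}.$$
The maximum is attained by compactness, and $F_j$ is continuous by Assumption 1.

We claim that $\min_jF_j(z)<r$. Every interior point of $\mathcal A$ is at distance less than $r$ from $x_c$. Since the interior is forward invariant, this settles the case $z\in\operatorname{int}\mathcal A$.

For $z\in\partial\mathcal A$, let $\gamma_z$ be the longest boundary trajectory from $z$ within $[0,T]$. It exists by compactness, and may have length zero. Choose $y_j$ that approximates the corresponding member of $\mathcal Y$. Whenever $x(t,z,d)\in\partial\mathcal A$, Lemma 2 gives $x(t,z,d)=\gamma_z(t)$, which is at distance less than $r$ from $y_j(t)$. This proves the claim.

By compactness of $\mathcal A$, there are $\eta>0$ and a map $j(\cdot)$ with $F_{j(z)}(z)\le r-\eta$ for all $z\in\mathcal A$.

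*Step 4: the decoder.* Choose $\theta\in(0,1/2]$ such that $\theta|y_j(t)-x_c|\le\eta/2$ for all $j$ and $t$. Put
$$\nu_j=(1-\theta)x_c+\theta y_j.$$
Let $x=x(t,z,d)$ and $j=j(z)$. If $|x-x_c|\le r-\eta$, then $|x-\nu_j(t)|\le r-\eta/2$. Otherwise $|x-y_j(t)|\le r-\eta$, and
$$|x-\nu_j(t)|\le(1-\theta)r+\theta(r-\eta).$$
In both cases the error is at most $r-\theta\eta$.

Lemma 1 now gives $R_c\le(k\tau)^{-1}\log N$. Let $k\to\infty$ in (6), and then let $\tau\to\infty$. ∎

### E. Proof of Theorem 2

(1) For $n=3$, Lemma 3 and Young's theorem give $h_{\rm top}(\phi)=0$. For $n<3$, first take the product of the manifold in Lemma 3 with a torus of dimension $3-n$ carrying the trivial flow. Theorem 1 gives $R_c=0$.

(2) An orbit that avoids the finitely many contact points during $[0,T]$ is approximated by the constant $x_c$. Every other orbit has the form $\phi_{t-t_0}(z)$, with $z\in\Lambda$ a contact point and $t_0\in[0,T]$. Rounding $t_0$ to a grid of mesh $r/(2L)$ changes this orbit by at most $r/2$. Hence $s_\Lambda(T,r)=O(T)$, and Theorem 1 applies.

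(3) Here $\mathcal A$ is convex, has $0$ in its interior, and satisfies
$$\mathcal A=e^{At}\mathcal A+\mathcal R_t(0). \tag{7}$$
Cover $\mathcal A$ by finitely many sets $w_j+\frac12\mathcal A$, $1\le j\le N$. For any $T$, there is $\eta>0$ such that $\frac12e^{At}\mathcal A$ contains the ball of radius $\eta$ about $0$ for all $t\in[0,T]$.

If $z\in w_j+\frac12\mathcal A$, then by (7) the ball of radius $\eta$ about $x(t,z,d)-e^{At}w_j$ lies in $\mathcal A$. So $\nu_j(t)=x_c+e^{At}w_j$ has error at most $r-\eta$. Since $N$ does not depend on $T$, Lemma 1 gives $R_c=0$. ∎

### F. Proof of Theorem 3

*The vector field.* Let $O_1,\dots,O_{2n}$ be the open caps of the unit sphere $S^{n-1}$ with Euclidean radius $1/(2\sqrt n)$ and centres $\pm e_1,\dots,\pm e_n$. Number them so that $O_1$ and $O_2$ have centres $e_1$ and $-e_1$. We construct a smooth flow on $S^{n-1}$ for which every sequence of caps is visited, at times $0,1,2,\dots$, by some orbit.

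Since $n-2\ge2$, there is a compactly supported isotopy of the open ball $B^{n-2}$ whose final map has a Smale horseshoe with $2n$ disjoint boxes [18]. Every sequence of these boxes is visited by an orbit.

The suspension is a flow on $B^{n-2}\times S^1$ with return time one. Multiply its generator by a compactly supported cutoff that equals one on the suspended horseshoe. Embed $B^{n-2}\times S^1$ in $S^{n-1}$ and extend the field by zero.

The boxes lie in disjoint embedded balls of the sphere. Shrinking these balls and then moving their centres gives a diffeomorphism of the sphere that sends the $j$th box into $O_j$. Push the field forward by this diffeomorphism, and call the result $V_0$. Finally, put
$$V(x)=\chi(|x|_2)V_0(\hat x),$$
where $\chi$ is smooth, has compact support in $(0,\infty)$, and equals one on $[1,\sqrt n]$.

*The system.* For small $\kappa$, the symmetric part of $-I+\kappa V_x$ is at most $-\frac12I$. Trajectories of (4) with a common disturbance therefore contract at rate $1/2$ in the Euclidean norm.

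Also $\frac{d}{dt}|x|_2\le1-|x|_2$. So every centred ball $K$ of radius at least one is forward invariant, and $\mathcal A\subset\mathbb B$. The choice $d=x$ shows that every orbit of $\kappa V$ in $\mathbb B$ is a trajectory of (4). Hence $\mathcal A=\mathbb B$.

(1) Here $r=1$. For every $w\in\mathbb R^n$, one of the vectors $\pm e_j$ has inner product at most $-|w|_2/\sqrt n$ with $w$. On the corresponding cap, $\langle w,x\rangle\le0$, so $|x-w|_2\ge1$.

Choose one trajectory for each of the $(2n)^{k+1}$ sequences of caps at times $0,1/\kappa,\dots,k/\kappa$. A single function is at distance less than one from at most $(2n-1)^{k+1}$ of them. Thus $h(1)\ge\kappa\log\frac{2n}{2n-1}$, and Proposition 2 applies.

(2) Choose a smooth function $\varrho$ on $S^{n-1}$ with $1\le\varrho(x)\le1/|x|_\infty$, and with equality on the right on $O_1\cup O_2$. Let $\Psi$ be the time-one map of the radial field
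$$\chi(|x|_2)\log\varrho(\hat x)\,x.$$
It maps $\mathbb B$ into $[-1,1]^n$, and it maps $O_1$ and $O_2$ into the faces $x_1=1$ and $x_1=-1$.

Take $K$ large enough to contain the support of this field. The diffeomorphism $\Psi$ is bi-Lipschitz and preserves $K$. The transformed system therefore satisfies both assumptions, with the stated $\beta$. Its attractor is $\Psi(\mathbb B)$, so $r=1$ in the infinity norm.

The sequences that use only $O_1$ and $O_2$ give $2^{k+1}$ trajectories on $[0,k/\kappa]$ at pairwise uniform distance two. Hence $R_c\ge h(1)\ge\kappa\log2$. ∎

### G. Proofs of Theorem 4 and Corollary 1

*Theorem 4.* Consider an $(N,T)$-estimator with rate at most $R$ and accuracy less than $r-\delta$, where $\delta>0$. Proposition 1 gives $N\ge2$. Let $k\ge1$ be the least integer with $N^k\ge N_0$. Then $kT\ge(\log N_0)/R$.

Fix $x_0$ and the disturbance up to a transmission time $jT$ from which the error is at most $r-\delta$. For $0\le u<kT$, at most $k-1$ symbols are sent during $(jT,jT+u]$. So $\nu(jT+u)$ takes at most $N^{k-1}<N_0$ values as the later disturbance varies.

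By Proposition 1, $\mathcal A$ is then covered by fewer than $N_0$ closed balls of radius $r-\delta+b(u)$. This forces $\delta\le b(u)$. Letting $u\uparrow kT$ proves the upper bound.

For $\dot x=-\alpha x+d$, we have $\mathcal A=D/\alpha$ and may take $b(t)=e^{-\alpha t}\operatorname{diam}K$. For some $\eta>0$, the attractor is covered by $N_0$ balls of radius $r-\eta$, with centres $w_j$. Every trajectory satisfies
$$x(t,z,d)\in e^{-\alpha t}z+(1-e^{-\alpha t})\mathcal A.$$
If $|z-w_j|\le r-\eta$, the function $\nu_j(t)=e^{-\alpha t}w_j+(1-e^{-\alpha t})x_c$ has error at most $r-\eta e^{-\alpha T}$ on $[0,T]$. Apply Lemma 1 with $T=(\log N_0)/R$. ∎

*Corollary 1.* The formula for $R_{\min}$ follows from Theorem 4 with $N_0=n+1$.

For the lower bound on $h$, put $T=\log(2/\delta)$ and choose $d=\pm e_1$ on each of $k$ consecutive intervals of length $T$. Each interval ends within $\delta$ of the chosen value. This gives $2^k$ trajectories at pairwise uniform distance at least $2-2\delta$. Hence $h(1-\delta)\ge(\log2)/T$.

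For the upper bound we use a random covering. Fix $q\in(0,1/2)$, and let $w$ be uniform on the sphere of radius $\sigma$. If $\sigma\le1/2$ is small enough, then for each unit vector $v$ the event $\langle w,v\rangle\ge\sigma^2$ has probability at least $q$. On this event,
$$|sv-w|_2^2\le s^2-2s\sigma^2+\sigma^2\le1-\sigma^2\qquad(0\le s\le1).$$
With $\eta=\sigma^2/4$, each point of $\mathbb B$ is therefore within $1-2\eta$ of $w$ with probability at least $q$.

Let $Z\subset\mathbb B$ be a finite $\eta/2$-net of $\mathbb B$ with $m$ points. Draw $\lfloor kq^{-k}\log m\rfloor+1$ independent sequences $(w_0,\dots,w_{k-1})$ with independent entries distributed as $w$. A given sequence in $Z^k$ fails to be matched, entry by entry within $1-2\eta$, with probability less than $m^{-k}$. Some list therefore matches all of $Z^k$.

For each sequence in this list, put $\nu(jT+t)=e^{-t}w_j$ on the $j$th interval. These functions approximate all trajectories in $\mathbb B$ on $[0,kT]$ with error at most $1-\frac32\eta e^{-T}$. Thus
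$$h(1-\eta e^{-T})\le\frac{\log(1/q)}{T}\qquad\text{for every }T>0.$$
Take $T=\log(\eta/\delta)$, let $\delta\downarrow0$, and then let $q\uparrow1/2$. ∎

### H. Proof of Theorem 5

*Step 1: preparation.* The coordinates $j\ne i$ can be estimated by zero, with error at most $\max_{j\ne i}H(e_j)<r$. So only coordinate $i$ matters for small gains. Put
$$p(t)=e^{A^\top t}e_i,\qquad \Delta(q,z)=H(q)-\langle q,z\rangle.$$
Note that $\Delta(q,z)\ge0$ for $z\in\mathcal A$. By (7), the support function of $\mathcal R_t(z)$ is
$$q\mapsto H(q)-\Delta(e^{A^\top t}q,z). \tag{8}$$
In particular, coordinate $i$ of $\mathcal R_t(z)$ fills the interval
$$[-r+\Delta(-p(t),z),\ r-\Delta(p(t),z)]. \tag{9}$$

Define
$$J(q,q')=H(q)+H(q')-H(q+q')=\min_{z\in\mathcal A}\big(\Delta(q,z)+\Delta(q',z)\big).$$
For nonzero vectors $v,w$,
$$|v|_2+|w|_2-|v+w|_2=\frac{|v|_2|w|_2\,|\hat v-\hat w|_2^2}{|v|_2+|w|_2+|v+w|_2}\asymp\min\{|v|_2,|w|_2\}\,|\hat v-\hat w|_2^2. \tag{10}$$
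The invertible matrices $G^\top e^{A^\top s}$, $0\le s\le1$, distort lengths and angles by bounded factors. Integrating (10) over this range gives
$$J(q,q')\ge c\min\{|q|_2,|q'|_2\}\,|\hat q-\hat q'|_2^2. \tag{11}$$

The coefficients of the exponentials in $p(t)$ are eigenvectors for distinct eigenvalues, so they are linearly independent. For each visible $\lambda$, there is therefore a complex linear form $\xi_\lambda$ with $\xi_\lambda(p(t))=e^{\lambda t}$. It follows that $|p(t)|_2\asymp e^{-at}$.

Put $u(t)=e^{at}p(t)$ and $\gamma=a'-a$. In case 2, write the leading pair as $-a\pm\mathrm i\omega$ with $\omega>0$, and let $\xi=\xi_{-a+\mathrm i\omega}$.

*Step 2: estimators based on the leading mode.* In case 1, let $N=2$ and $\ell_{1,2}=\pm\operatorname{Re}\xi_{-a}$. In case 2, let $N=3$ and $\ell_j=\operatorname{Re}(e^{2\pi\mathrm ij/3}\xi)$. Every $q$ in $P=\{\pm p(t):t\ge0\}$ satisfies $\ell_j(\hat q)\ge c$ for some $j$.

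For $z\in\mathcal A$, let $P_z=\{q\in P:\Delta(\hat q,z)<\eta\}$. By (11), the directions of any two elements of $P_z$ differ by at most $C\sqrt\eta$. For a small fixed $\eta>0$, we can therefore choose $j(z)$ with $\ell_{j(z)}>0$ on $P_z$.

On receiving $j$, estimate coordinate $i$ by $\frac12\eta|p(t)|_2$ if $\ell_j(p(t))\ge0$, and by $-\frac12\eta|p(t)|_2$ otherwise. In the first case $-p(t)\notin P_z$, and in the second $p(t)\notin P_z$. By (9), the error is at most $r-\frac12\eta|p(t)|_2$. Lemma 1 with $T=(\log N)/R$ gives
$$\Gamma(R)\ge cN^{-a/R}.$$

*Step 3: a binary estimator in case 2, when $a'<\infty$.* Let $0\le t'\le t\le T$. If $t-t'\le\pi/(2\omega)$, then $|\xi(u(t)+u(t'))|\ge\sqrt2$. Otherwise, a visible $\lambda$ with real part $-a'$ gives
$$|\xi_\lambda(u(t)+u(t'))|\ge e^{-\gamma t'}-e^{-\gamma t}\ge ce^{-\gamma T}.$$

The map $q\mapsto q/|\xi(q)|$ is odd and Lipschitz on the set of directions of $P$, and it sends $\hat p(t)$ to $u(t)$. Hence $|\hat p(t)+\hat p(t')|_2\ge ce^{-\gamma T}$. By (11),
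$$J(p(t),-p(t'))\ge\Theta:=ce^{-(a+2\gamma)T}\qquad\text{for all }t,t'\in[0,T].$$

So for each $z\in\mathcal A$, at least one of the functions $t\mapsto\Delta(\pm p(t),z)$ is at least $\Theta/2$ throughout $[0,T]$. One bit identifies such a function. By (9), the corresponding constant estimate $\mp\Theta/4$ has error at most $r-\Theta/4$. Lemma 1 with $T=(\log2)/R$ gives
$$\Gamma(R)\ge c\,2^{-(2a'-a)/R}.$$

*Step 4: an upper bound for every alphabet.* Consider an $(N,T)$-estimator with rate at most $R$ and accuracy less than $r-\delta$, where $\delta>0$. Then $N\ge2$ and $T\ge(\log N)/R$.

Keep $x=0$ and $d=0$ until a time $kT$ from which the error is at most $r-\delta$. Before the next transmission, the estimate does not depend on the later disturbance. By (9) with $z=0$, we have $\delta\le H(p(t))$ for all $t<T$. Hence
$$\delta\le Ce^{-aT}\le CN^{-a/R}.$$
This completes case 1. It also gives the required bound in case 2 when $N\ge3$.

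*Step 5: the upper bound in case 2 when $N=2$.* Continue from the history in Step 4, and let $Q=\mathcal R_T(0)$. For each $z\in Q$, fix a disturbance that leads to $z$ at time $(k+1)T$. Colour $z$ by the symbol sent at that time. For $0\le t<T$, put
$$Q_\pm(t)=\{z\in Q:\Delta(\pm p(t),z)<\delta\}.$$

A point of $Q_+(t)$ and a point of $Q_-(t)$ must have different colours. Otherwise, by (9), one estimate would serve two states at distance greater than $2(r-\delta)$.

By (8),
$$\min_Q\Delta(\pm p(t),\cdot)=H(p(t+T)), \tag{12}$$
$$\min_Q\big(\Delta(p(t),\cdot)+\Delta(-p(t'),\cdot)\big)=J(p(t),-p(t'))+H\big(p(t+T)-p(t'+T)\big). \tag{13}$$

Let $t_2=T-1$ and $t_1=t_2-\pi/\omega$. Both are nonnegative for small $R$. The leading modes cancel over half a period, so
$$u(t)+u(t+\pi/\omega)=O(e^{-\gamma t}).$$
If $a'=\infty$, this sum is zero, and all terms containing $\gamma$ below are to be read as zero. The directions of $G^\top p(t)$ and $-G^\top p(t+\pi/\omega)$ thus differ by $O(e^{-\gamma t})$. Integrating (10) over $t\ge t_1$ gives
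$$J(p(t_1),-p(t_2))\le Ce^{-(a+2\gamma)T}.$$

Suppose that $\delta>C'(e^{-2aT}+e^{-(a+2\gamma)T})$, with $C'$ a sufficiently large constant. By (12), the sets $Q_\pm(t)$ are nonempty for all $t\in[t_1,t_2]$. Hence each $Q_+(t)$ has a single colour, and $Q_-(t)$ has the other.

Membership of a fixed point in $Q_+(t)$ is an open condition on $t$. The colour of $Q_+(t)$ is therefore locally constant, and so constant on $[t_1,t_2]$. But (13) shows that $Q_+(t_1)$ meets $Q_-(t_2)$, a contradiction.

Since $T\ge(\log2)/R$, we conclude that
$$\delta\le C'\big(4^{-a/R}+2^{-(2a'-a)/R}\big).$$
Together with Steps 2–4, this proves case 2. ∎
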